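# Extremal inconsistency of graded pairwise comparisons with and without ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inconsistency index that counts triads can be interpreted only when the extreme values of that count are known. Kendall and Babington Smith found the maximum for the answers "better" and "worse", and Kułakowski found it when "equal" is also allowed. In most applications, however, experts also grade the strength of their preferences.

This article treats two extremal problems for graded answers. The first concerns the inconsistency forced by forbidding ties. Consider a reciprocal scale without ties, with values in any group, on which at most $N$ alternatives can be compared with full multiplicative consistency, $N$ being the exact maximum. If $17\le N<\infty$, then every complete set of comparisons of $n$ alternatives has at least $\frac{n-N}{N+1}\binom n2$ inconsistent triads. This number is attained whenever $n$ is a power of $N$. For geometric scales, and for the scale of all non-identity elements of a finite group, the same holds for every $N\ne4,6,8$. The second problem concerns strong transitivity on the scale $\{-k,\dots,k\}$. The maximal number of triads violating it is determined for every $n$ and $k$, with and without ties.

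## 1. Introduction

Counting inconsistent triads is the oldest way of judging a set of pairwise comparisons (PC). Kendall and Babington Smith [10] showed that binary comparisons of $n$ alternatives contain at most $(n^3-n)/24$ circular triads, and they normalized their index by the exact maximum. Kułakowski [12] found the corresponding maximum when ties are allowed. In the limit, ties raise the greatest possible share of inconsistent triads from $1/4$ to $13/16$.

Most questionnaires offer more answers. Examples are the Likert scales, Saaty's scale [18] and the geometric scales [13]. Two notions of consistency are then in use. The ordinal one is *strong transitivity*: if $x$ beats $y$ and $y$ beats $z$, then $x$ beats $z$ at least as strongly as in either comparison (see e.g. [20]). The cardinal one requires the third comparison to be the product of the other two. It makes sense in any group [3, 11].

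Ties play opposite roles in these two settings. In the ordinal setting they allow more inconsistency, while in the cardinal setting they are needed to avoid it. Suppose that an expert may only say that one alternative is two or four times as important as another. Three alternatives with weights $1,2,4$ can be compared consistently, but four alternatives cannot. That a bounded scale creates inconsistency was already noted by Murphy [15]. An index should not blame the expert for it, so one needs to know how much of it is unavoidable.

The main result (Theorem 2) answers this question for all sufficiently rich scales without ties. Let $N$ be the largest number of alternatives that can be compared consistently. If $17\le N<\infty$, the least possible share of inconsistent triads tends to $3/(N+1)$, whatever the group and the scale. For geometric scales and for full scales of finite groups this is proved for all $N\ne4,6,8$. The bound $(n^3-n)/24$ is the case of the group of order three. The two groups of order four are not covered. They correspond to a problem of Erdős and Sós [1] and to a conjecture of Thomassé [19].

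The second result (Theorem 1) gives the exact maximal number of triads violating strong transitivity, for any number of grades and alternatives. It contains the formulae of [10] and [12]. Related counting theorems, which go back to Goodman [8], have been obtained by computer for oriented graphs [7] and for three colours [4].

Both models are introduced in (Sec. 2), and the ordinal problem is solved in (Sec. 3). The candidate for the least inconsistent cardinal matrix and the tools needed to study it are given in (Sec. 4). The main theorem is proved in (Sec. 5). The consequences for inconsistency indices are drawn in (Sec. 6). The limits of the results are discussed in (Sec. 7), and (Sec. 8) is a summary. One elementary estimate is deferred to the Appendix.

## 2. Models of inconsistency

Let $V$ be a set of $n$ alternatives. A *triad* is a three-element subset of $V$.

**Definition 1.** A *graded PC matrix* with $k\ge1$ grades is a skew-symmetric matrix $M=[m_{xy}]$ with entries in $\{-k,\dots,k\}$. An off-diagonal zero is a *tie*. A triad is *ordinally consistent* if, for every ordering $x,y,z$ of its elements,
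$$m_{xy}\ge0\ \text{ and }\ m_{yz}\ge0\quad\text{imply}\quad m_{xz}\ge\max\{m_{xy},m_{yz}\}.$$

For $k=1$ these are exactly the consistent triads of [12]. A circular triad, in which $m_{xy},m_{yz},m_{zx}>0$, is never ordinally consistent.

**Lemma 1.** *If $m_{xy}=m_{xz}=v$, then $\{x,y,z\}$ is ordinally consistent if and only if $|m_{yz}|\le|v|$.*

*Proof.* Replacing $M$ by $-M$ preserves the definition, so we may assume that $v\ge0$ and $m_{yz}\ge0$. If $m_{yz}>v$, the ordering $x,y,z$ violates the condition. Let $m_{yz}\le v$. For $v=0$ all three entries vanish. For $v>0$ only orderings that begin with $x$ can satisfy the premise, and they satisfy the conclusion. ∎

**Definition 2.** A *scale without ties* is a nonempty subset $S$ of a group $\Gamma$ such that $S=S^{-1}$ and $1\notin S$. A *PC matrix over $S$* has entries $m_{xy}\in S$ with $m_{yx}=m_{xy}^{-1}$ for $x\ne y$. A triad is *consistent* if $m_{xy}m_{yz}m_{zx}=1$. The *capacity* $N$ of $S$ is the largest size of a matrix over $S$ in which all triads are consistent.

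The group need not be commutative and $S$ may be infinite, but we always assume that $N$ is finite. In a fully consistent matrix $m_{xy}=\varphi(x)\varphi(y)^{-1}$ for some pairwise distinct values $\varphi(x)\in\Gamma$.

**Definition 3.** A scale of capacity $N$ is *reducible* if some homomorphism from $\Gamma$ to a group of order $N$ sends no element of $S$ to the identity.

The *full scale* $\Gamma\setminus\{1\}$ of a finite group has capacity $|\Gamma|$ and is reducible. The *geometric scale* $\{\theta^{\pm1},\dots,\theta^{\pm k}\}$, in the group generated by a real number $\theta>1$, has capacity $k+1$. It is reducible because the exponents can be taken modulo $k+1$.

## 3. The most inconsistent set of graded preferences

Put $K=2\cdot3^{k-1}$ if ties are allowed, and $K=3^{k-1}$ if they are not. Let
$$s=\max\{1,\lfloor n/K\rfloor\},\qquad r=\left\lfloor\frac{s-1}2\right\rfloor,\qquad \mathcal C(n)=r\left(sn-K\binom{s+1}2\right)-\binom{r+1}2n .$$
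We shall use the fact that every integer $\delta$ satisfies
$$\binom\delta2\ge r\delta-\binom{r+1}2,\tag{1}$$
with equality for $\delta\in\{r,r+1\}$.

**Definition 4.** Split $V$ as evenly as possible into $K$ parts, indexed by words $b_0b_1\dots b_{k-1}$. Here $b_j\in\mathbb Z_3$ for $j\ge1$, and $b_0$ takes two values if ties are allowed and one value otherwise. The *layered matrix* is defined as follows.

* If the words of $x$ and $y$ differ in position $0$, then $m_{xy}=0$.
* If they first differ in position $j\ge1$, then $m_{xy}=j$ when $b_j(y)=b_j(x)+1$, and $m_{xy}=-j$ otherwise.
* Inside each part the entries are $\pm k$, and the numbers of wins differ by at most one.

For $k=1$ with ties this is the maximal double tournament of [12].

**Proposition 1.** *The layered matrix has exactly $\mathcal C(n)$ ordinally consistent triads.*

*Proof.* Take a triad that is not contained in one part, and the first position in which its words do not all agree. If the three letters there are different, the triad is circular. If two of them coincide, it is inconsistent by Lemma 1.

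Hence the consistent triads are the non-circular triads inside the parts. There are $\sum_x\binom{\delta(x)}2$ of them, where $\delta(x)$ is the number of entries equal to $k$ in row $x$. For $n<K$ this sum and $\mathcal C(n)$ both vanish. Otherwise the parts have size $s$ or $s+1$. Then $\delta(x)\in\{r,r+1\}$ and $\sum_x\delta(x)=sn-K\binom{s+1}2$, so the equality case of (1) applies. ∎

Call a pair *strong* if $|m_{xy}|=k$. Call $x$ an *apex* of $\{x,y,z\}$ if $m_{xy}=m_{xz}$ and $|m_{yz}|\le|m_{xy}|<k$. A triad with an apex is *low*. Low triads are ordinally consistent and contain no strong pair. A triad has three apexes only if it consists of three ties.

The next lemma says that a shortage of strong pairs produces low triads. Put $K_0=2\cdot3^{k-1}$ and $K_j=3^{k-j}$ for $1\le j\le k$. Summing over integers $v$, we have
$$K_j=1+\sum_{j\le|v|<k}K_{|v|+1}.\tag{2}$$

**Lemma 2.** *Let $s\ge1$ be any integer and $r=\lfloor(s-1)/2\rfloor$. Let $0\le j\le k$, and suppose that a graded PC matrix of size $n\ge0$ satisfies $|m_{xy}|\ge j$ for all $x\ne y$. If it has $E$ strong pairs and $B$ low triads, then*
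$$rE+B\ge r\left(sn-K_j\binom{s+1}2\right).$$

*Proof.* We may assume $r\ge1$. We use induction on $n$, the case $n=0$ being trivial. Let $a(y)-1$ be the number of strong pairs containing $y$, and let $b(y)$ be the number of triads with apex $y$. Choose $x$ minimizing $2r\,a(x)+b(x)$, and write $a=a(x)$, $b=b(x)$. If $r(a-1)+b\ge rs$, we delete $x$ and apply induction. So assume that
$$a\le s,\qquad b<r(s-a+1).\tag{3}$$

Let $A$ consist of $x$ and its $a-1$ strong partners, and let $\nu$ be the number of pairs in $A$ that are not strong. The number of strong pairs meeting $A$ is
$$E_A=\sum_{y\in A}(a(y)-1)-\binom a2+\nu .$$
At most $\nu a/3\le2r\nu$ triads inside $A$ consist of three ties. Every other triad has at most two apexes in $A$. Thus the number $B_A$ of low triads meeting $A$ is at least $\frac12\sum_{y\in A}b(y)-r\nu$. By the choice of $x$,
$$rE_A+B_A\ge\frac a2\bigl(2r(a-1)+b\bigr)-r\binom a2=r\binom a2+\frac{ab}2 .$$
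Now $\binom a2=sa-\binom{s+1}2+\binom{s-a+1}2$, and (3) gives $r\binom{s-a+1}2\ge(s-a)b/2$. Since $s\ge2r$, we obtain
$$rE_A+B_A\ge r\left(sa-\binom{s+1}2\right)+rb.\tag{4}$$

The remaining alternatives split into the sets $V_v=\{y\ne x:m_{xy}=v\}$, where $j\le|v|<k$. Altogether, exactly $b$ pairs $\{y,z\}$ lie in a common $V_v$ and satisfy $|m_{yz}|\le|v|$. Make these pairs strong. This creates no low triad, and all comparisons inside $V_v$ now have absolute value at least $|v|+1$.

Apply induction to each $V_v$ and add the results. By (2),
$$r(E-E_A+b)+(B-B_A)\ge r\left(s(n-a)-(K_j-1)\binom{s+1}2\right).$$
Adding (4) completes the proof. ∎

**Theorem 1.** *For all $n$ and $k$, both with and without ties, the maximal number of ordinally inconsistent triads in a graded PC matrix is*
$$\mathcal Y_k(n)=\binom n3-\mathcal C(n).$$

*Proof.* Let $\delta(x)$ be the number of entries equal to $k$ in row $x$. Any two such entries give an ordinally consistent triad (Lemma 1). These triads are distinct and none of them is low. As $\sum_x\delta(x)=E$, inequality (1) shows that there are at least $rE+B-\binom{r+1}2n$ consistent triads. By Lemma 2, with $j=0$ or $j=1$, this is at least $\mathcal C(n)$. Proposition 1 shows that the bound is attained. ∎

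## 4. Properties of the least inconsistent set of preferences without ties

We turn to the cardinal model. Fix a scale $S$ without ties, of capacity $N$, and put
$$u=\frac3{N+1},\qquad \mathcal L(n)=\frac{n-N}{N+1}\binom n2=\binom n3-(1-u)\binom{n+1}3 .$$

**Definition 5.** Fix a fully consistent matrix over $S$ on $N$ letters. In the *nested matrix* of depth $h$, the alternatives are the words of length $h$. Two words are compared in the same way as the first letters in which they differ.

This is the iterated blow-up familiar from inducibility problems [16].

**Proposition 2.** *The nested matrix of depth $h$ has exactly $\mathcal L(N^h)$ inconsistent triads.*

*Proof.* A triad with three different first letters is consistent. If only $y$ and $z$ share the first letter, then $m_{xy}=m_{xz}$, and consistency would require the tie $m_{yz}=1$. So the number $c_h$ of consistent triads satisfies $c_0=0$ and $c_h=\binom N3N^{3(h-1)}+Nc_{h-1}$. The solution is $c_h=(1-u)\binom{N^h+1}3$. ∎

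Call an ordered triple in $V^3$ *defective* unless its entries are distinct and form a consistent triad. A matrix has at least $\mathcal L(n)$ inconsistent triads if and only if
$$\text{the number of defective triples is at least }\ un^3+(1-u)n.\tag{5}$$

**Definition 6.** A matrix is *critical* if it violates (5) while its restrictions to all proper subsets of $V$ satisfy (5).

To prove (5) in general it suffices to exclude critical matrices. For the rest of this section $M$ is critical, so in particular $n>N$.

A *valuation* is a map $\varphi:V\to\Gamma$. An ordered pair $(y,z)$ with $y\ne z$ is an *error* if $m_{yz}\ne\varphi(y)\varphi(z)^{-1}$. This relation is symmetric. By convention, every pair $(y,y)$ is also an error. Fix a valuation with the fewest errors, and let $d(x)$ be the fraction of $y\in V$ for which $(x,y)$ is an error. We need two facts.

* **(E1)** If exactly one of $(x,y),(y,z),(z,x)$ is an error, then $(x,y,z)$ is defective.
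* **(E2)** A set without off-diagonal errors is fully consistent, so it has at most $N$ elements. By Turán's theorem [21], every set of $m$ alternatives therefore contains at least $m^2/N$ errors.

Fix $x\in V$. Each $y\ne x$ *votes* for the value $m_{xy}\varphi(y)$. The pair $(x,y)$ is not an error precisely when this vote equals $\varphi(x)$. Divide $V$ into classes by vote, with $x$ in a class of its own. By the choice of $\varphi$, the class voting for $\varphi(x)$ is a largest one. Its relative size is $1-d(x)$. For $y,z\in V$ put
$$\omega_x(y,z)=\begin{cases}1&\text{if $y,z$ are in different classes,}\\2&\text{if $y,z$ are in the same class and $(y,z)$ is an error,}\\0&\text{otherwise.}\end{cases}$$

The next lemma combines two known devices: building a valuation from one row, as in [14], and correcting it by a plurality vote, as in [2].

**Lemma 3.** *For every $x$, the mean of $\omega_x$ over $V^2$ is less than $2u$. If $N\ge9$, then*
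$$d(x)<\frac12\qquad\text{and}\qquad d(x)\bigl(1-d(x)\bigr)<\frac1{N+1}+\frac1{N-2}.\tag{6}$$

*Proof.* Since $M$ is critical and $\binom{n+1}3-\binom n3=\binom n2$, the alternative $x$ lies in more than $(1-u)\binom n2$ consistent triads. So the number $D$ of ordered pairs $y\ne z$ with $(x,y,z)$ defective is less than $un(n-1)$.

Consider the valuation with value $1$ at $x$ and value $m_{yx}$ at each $y\ne x$. Its off-diagonal errors are the pairs forming an inconsistent triad with $x$, and there are $D-2(n-1)$ of them. Hence $\varphi$ has at most this many off-diagonal errors.

Let $y\ne z$. If $y,z$ are in different classes, then $(x,y,z)$ is defective or $(y,z)$ is an error. If they are in the same class, these two conditions are equivalent. The diagonal contributes $2n$, so
$$\sum_{y,z}\omega_x(y,z)\le D+\bigl(D-2(n-1)\bigr)+2n<2un(n-1)+2\le2un^2 .$$

Let $\pi$ be the sum of the squares of the relative class sizes. By (E2), the mean of $\omega_x$ is at least $1-\pi+2\pi/N$. For $N\ge9$ it follows that
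$$\pi>\frac{1-2u}{1-2/N}=1-\frac2{N+1}-\frac2{N-2}>\frac12 .$$
Both parts of (6) follow, because $\pi\le1-d(x)$ and $\pi\le(1-d(x))^2+d(x)^2$. ∎

**Lemma 4.** *Let $V$ be partitioned into $N$ blocks, some possibly empty, of relative sizes $w_i<1/2$. Put*
$$\Delta=\frac{3N}{N+1}\sum_{i=1}^N\Bigl(w_i-\frac1N\Bigr)^2\Bigl(1-\frac1N-w_i\Bigr)\ge0 .$$
*Then fewer than $n^3\bigl(3\sum_iw_i^2(1-w_i)-\Delta\bigr)$ defective triples meet more than one block.*

*Proof.* Every block satisfies (5), so at least $un^3\sum_iw_i^3+(1-u)n$ defective triples lie inside blocks. Expanding $\Delta$ and using $\sum_iw_i=1$ gives
$$3\sum_iw_i^2(1-w_i)+u\sum_iw_i^3=u+\Delta .$$
If the claim failed, $M$ would therefore satisfy (5). ∎

## 5. The least inconsistent set of preferences without ties

We first consider arbitrary scales of large capacity. The greedy partition used below is the one from Füredi's proof of Turán stability [6].

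**Lemma 5.** *If $N\ge17$, there is no critical matrix.*

*Proof.* Suppose that $M$ is critical. Since $\frac1{18}+\frac1{15}<\frac17\cdot\frac67$, Lemma 3 gives $d(x)<1/7$ for all $x$.

Call $y$ and $z$ *neighbours* if $(y,z)$ is an error. Choose $x_1$ with the fewest neighbours, and let $A_1$ be the set of its neighbours, which includes $x_1$. Delete $A_1$ and repeat, counting neighbours only among the remaining alternatives. No two of the chosen $x_i$ are neighbours, so by (E2) we obtain at most $N$ blocks $A_i$. Their relative sizes satisfy $w_i<1/7$.

Let $\nu_i$ be the number of ordered pairs in $A_i$ that are not errors. Let $X_i$ be the set of errors $(y,z)$ with $y\in A_i$ and $z$ in a later block. When $A_i$ was formed, each of its elements had at least $|A_i|$ remaining neighbours. Hence
$$\nu_i\le|X_i|.\tag{7}$$

Let $T$ count the triples $(x,y,z)$ that meet more than one block and in which $(y,z)$ is the only error. By (E1), at least $3T$ defective triples meet more than one block. Let $e(y)$ be the fraction of $V$ formed by the neighbours of $y$ outside its own block.

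An error $(y,z)$ inside $A_i$ contributes at least $n(1-w_i-e(y)-e(z))$ to $T$. So the errors inside $A_i$ together contribute at least
$$n^3w_i^2(1-w_i)-n\nu_i(1-w_i)-2n^2w_i\sum_{y\in A_i}e(y).$$
An error $(y,z)\in X_i$ and its reverse together contribute at least $2n(1-d(y)-d(z))$.

Charge the negative terms to the errors between blocks, using (7). An error $(y,z)\in X_i$ with $z\in A_j$ is then left with at least
$$n\bigl[2(1-d(y)-d(z))-(1-w_i)-2w_i-2w_j\bigr]=n\bigl[1-2d(y)-2d(z)-w_i-2w_j\bigr]>0 .$$
Thus $T\ge n^3\sum_iw_i^2(1-w_i)$, which contradicts Lemma 4. ∎

For the full scale of a finite group, the valuation itself supplies the blocks. This lowers the threshold.

**Lemma 6.** *There is no critical matrix over the full scale of a group of order $N\ge9$.*

*Proof.* Suppose that $M$ is critical, and take as blocks the $N$ sets on which $\varphi$ is constant. As there are no ties, every pair inside a block is an error. Let $w(x)$ be the relative size of the block of $x$, and put $e(x)=d(x)-w(x)\ge0$. By (6) we have $w(x)<1/2$. Write $\mathbb E$ for the mean over $x\in V$.

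Let $t$ be the fraction of triples in $V^3$ with three errors. These include all triples inside a block. They also include all triples in which two entries share a block and the third, from another block, forms an error with both. The Cauchy–Schwarz inequality over the $N-1$ other blocks gives
$$t\ge\mathbb E\,w^2+\frac3{N-1}\,\mathbb E\,e^2 .$$
By inclusion–exclusion, the fraction of triples with exactly one error is $3\,\mathbb E\,d-6\,\mathbb E\,d^2+3t$. This is at least
$$3\sum_iw_i^2(1-w_i)-\mathbb E\,L,\qquad\text{where}\quad L=3e\Bigl(4w+2e-\frac{3e}{N-1}-1\Bigr).$$
All these triples are defective and meet more than one block.

It is shown in the Appendix that, at every $x$,
$$L\le\frac{3N}{N+1}\cdot\frac{(w-1/N)^2(1-1/N-w)}{w}.\tag{8}$$
Averaging (8) gives $\mathbb E\,L\le\Delta$, which contradicts Lemma 4. ∎

For very small groups a plurality vote is no longer reliable. When the order is prime, it can be replaced by averaging the sawtooth function known from Dedekind sums [17].

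**Lemma 7.** *Let $p$ be prime. A matrix over the full scale of $\mathbb Z_p$ has at most $\frac{p-2}{p+1}\binom{n+1}3$ consistent triads.*

*Proof.* We write the group additively. Every real skew-symmetric matrix $\xi$ satisfies
$$\sum_{\{x,y,z\}}(\xi_{xy}+\xi_{yz}+\xi_{zx})^2=n\sum_{\{x,y\}}\xi_{xy}^2-\sum_x\Bigl(\sum_y\xi_{xy}\Bigr)^2.\tag{9}$$
This standard identity (cf. [9, 10]) follows by expanding both sides.

For a nonzero residue represented by $a\in\{1,\dots,p-1\}$, put $\psi(a)=2a-p$. Then $\psi(-a)=-\psi(a)$, and the mean of $\psi^2$ is $\mu=p(p-2)/3$. Choose a nonzero residue $\lambda$ uniformly at random and put $\xi_{xy}=\psi(\lambda m_{xy})$ for $x\ne y$. As $p$ is prime, every $\xi_{xy}^2$ has expectation $\mu$.

Consider a triad and let $\sigma=m_{xy}+m_{yz}+m_{zx}\in\mathbb Z_p$. If $\sigma=0$, then $\xi_{xy}+\xi_{yz}+\xi_{zx}$ is an odd multiple of $p$, so its square is at least $p^2$. If $\sigma\ne0$, this sum is congruent to $\psi(\lambda\sigma)$ modulo $2p$. Since $|\psi(\lambda\sigma)|<p$, its square is at least $\psi(\lambda\sigma)^2$, which has expectation $\mu$.

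Let $c$ be the number of consistent triads. Taking expectations in (9) gives
$$cp^2+\left(\binom n3-c\right)\mu\le n\binom n2\mu .$$
Since $n\binom n2-\binom n3=2\binom{n+1}3$ and $\frac{2\mu}{p^2-\mu}=\frac{p-2}{p+1}$, the claim follows. ∎

**Theorem 2.** *Let $S$ be a scale without ties of finite capacity $N$. Suppose that*

1. *$N\ge17$, or*
2. *$S$ is reducible and $N\notin\{4,6,8\}$.*

*Then every PC matrix of size $n$ over $S$ has at least*
$$\frac{n-N}{N+1}\binom n2$$
*inconsistent triads. This number is attained whenever $n$ is a power of $N$.*

*Proof.* In the first case the bound follows from Lemma 5. In the second case, apply the homomorphism of Definition 3 to all entries. Consistent triads stay consistent, so it is enough to consider the full scale of a group of order $N$. Lemma 6 covers $N\ge9$, and Lemma 7 covers $N=2,3,5,7$. The bound is attained by Proposition 2. ∎

## 6. Inconsistency indices for graded comparisons

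Theorem 1 extends the indices of [10, 12] to any number of grades. If $M$ has $|M|_i$ ordinally inconsistent triads, put
$$\zeta_k(M)=1-\frac{|M|_i}{\mathcal Y_k(n)} .$$
For every $n\ge3$ this index lies in $[0,1]$ and attains both endpoints. By Proposition 1 and Theorem 1, all triads can be inconsistent exactly when $n\le3K$, and
$$\lim_{n\to\infty}\frac{\mathcal Y_k(n)}{\binom n3}=1-\frac3{4K^2}.$$

| Possible answers | Ties | Largest fully inconsistent $n$ | Limiting maximal share |
|---|---|---|---|
| 2 | no | 3 | 1/4 |
| 3 | yes | 6 | 13/16 |
| 4 | no | 9 | 11/12 |
| 5 | yes | 18 | 47/48 |
| 7 | yes | 54 | 431/432 |

In the cardinal model, let $\eta_{\min}(n)$ be the least possible share of inconsistent triads. Under the assumptions of Theorem 2, for every $n\ge3$,
$$\frac3{N+1}\cdot\frac{n-N}{n-2}\ \le\ \eta_{\min}(n)\ \le\ \frac3{N+1}.$$
The lower bound is Theorem 2. For the upper bound, choose $n$ alternatives at random from a large nested matrix.

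For example, a geometric scale with eight grades in each direction has $N=9$. Without ties, the best possible matrix for $81$ alternatives has exactly $23\,328$ inconsistent triads out of $85\,320$. As $n$ grows, the unavoidable share tends to $30\%$.

## 7. Discussion and remarks

Some assumption is necessary in Theorem 2. Take the graph on six vertices consisting of a five-cycle and an isolated vertex, and let $\varepsilon_{xy}\in\mathbb Z_2$ be its adjacency indicator. In the group $\mathbb Z_2\times\mathbb Z^6$ put $m_{xy}=(\varepsilon_{xy},\mathbf e_x-\mathbf e_y)$, and let $S$ be the set of these entries. The consistent triads are the ten triads with an even number of edges. Any four vertices contain exactly two of them.

In a fully consistent matrix of size four over $S$, the three vectors $\mathbf e_x-\mathbf e_y$ in one row would share their first index or share their second index. This would give four vertices all of whose triads are even, so the capacity of $S$ is $3$. However, nesting the six-element matrix gives a limiting share $2/7>1/4$ of consistent triads. The underlying triple system is that of Frankl and Füredi [5].

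The reducible scales of capacity $4$, $6$ and $8$ are not settled here. For the full scale of $\mathbb Z_2\times\mathbb Z_2$, consistent triads are the rainbow triangles of a three-colouring. Their limiting share $2/5$, predicted by Erdős and Sós, was established by flag algebras in [1].

For $\mathbb Z_4$, read $\pm1$ as arcs and $2$ as a missing arc. Consistent triads are then the induced directed paths, which are the triads $IT_2$ of [12]. The bound of Theorem 2 would say that there are at most $(n^3-n)/15$ of them. This is Thomassé's conjecture [19], and it is not proved here.

For geometric scales with $k\in\{3,5,7\}$, adding one more grade shows that the limit of $\eta_{\min}(n)$ lies between $3/(k+3)$ and $3/(k+2)$. Saaty's original scale with the value $1$ removed has capacity $4$, so Theorem 2 does not apply to it. Theorem 1 does apply, with $k=8$.

## 8. Summary

The maximal number of triads violating strong transitivity has been determined for every number of grades and alternatives, with and without ties. This yields a normalized index for each such scale. For cardinal comparisons without ties, the unavoidable share of inconsistent triads has been shown to tend to $3/(N+1)$, where $N$ is the capacity of the scale. This holds for every scale with $17\le N<\infty$ and for every reducible scale with $N\ne4,6,8$.

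## Literature

[1] J. Balogh, P. Hu, B. Lidický, F. Pfender, J. Volec, M. Young. Rainbow triangles in three-colored graphs. *J. Combin. Theory Ser. B* 126, 2017.

[2] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.

[3] B. Cavallo, L. D'Apuzzo. A general unified framework for pairwise comparison matrices in multicriterial methods. *Int. J. Intell. Syst.* 24, 2009.

[4] J. Cummings, D. Král', F. Pfender, K. Sperfeld, A. Treglown, M. Young. Monochromatic triangles in three-coloured graphs. arXiv:1206.1987.

[5] P. Frankl, Z. Füredi. An exact result for 3-graphs. *Discrete Math.* 50, 1984.

[6] Z. Füredi. A proof of the stability of extremal graphs, Simonovits' stability from Szemerédi's regularity. *J. Combin. Theory Ser. B* 115, 2015.

[7] S. Gilboa, R. Glebov, D. Hefetz, N. Linial, A. Morgenstern. On the local structure of oriented graphs – a case study in flag algebras. arXiv:1908.06480.

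[8] A. W. Goodman. On sets of acquaintances and strangers at any party. *Amer. Math. Monthly* 66, 1959.

[9] X. Jiang, L.-H. Lim, Y. Yao, Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127, 2011.

[10] M. G. Kendall, B. Babington Smith. On the method of paired comparisons. *Biometrika* 31, 1940.

[11] W. W. Koczkodaj, J. Szybowski, E. Wajch. Inconsistency indicator maps on groups for pairwise comparisons. *Int. J. Approx. Reason.* 69, 2016.

[12] K. Kułakowski. Inconsistency in the ordinal pairwise comparisons method with and without ties. arXiv:1702.01126.

[13] F. A. Lootsma. Scale sensitivity in the multiplicative AHP and SMART. *J. Multi-Criteria Decis. Anal.* 2, 1993.

[14] R. Meshulam, N. Wallach. Homological connectivity of random $k$-dimensional complexes. *Random Structures Algorithms* 34, 2009.

[15] C. K. Murphy. Limits on the analytic hierarchy process from its consistency index. *European J. Oper. Res.* 65, 1993.

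[16] N. Pippenger, M. C. Golumbic. The inducibility of graphs. *J. Combin. Theory Ser. B* 19, 1975.

[17] H. Rademacher, E. Grosswald. *Dedekind Sums*. Mathematical Association of America, 1972.

[18] T. L. Saaty. A scaling method for priorities in hierarchical structures. *J. Math. Psych.* 15, 1977.

[19] P. Seymour, B. D. Sullivan. Counting paths in digraphs. *European J. Combin.* 31, 2010.

[20] N. B. Shah, S. Balakrishnan, A. Guntuboyina, M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. arXiv:1510.05610.

[21] P. Turán. On an extremal problem in graph theory. *Mat. Fiz. Lapok* 48, 1941.

## Appendix. Proof of inequality (8)

Fix $x$ and write $d=w+e$. The right side of (8) is nonnegative, so assume that $L>0$. In Parts 1 and 2 we show that
$$\frac16<w<0.37\qquad\text{and}\qquad L\le\frac{57}8\,(0.37-w)\Bigl(w-\frac16\Bigr).\tag{10}$$

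*Part 1: $N\ge10$.* Since $\frac1{11}+\frac18<0.32\cdot0.68$, inequality (6) gives $d<0.32$. Also $L\le3(d-w)(2w+2d-1)$. Hence $w>0.18$ and $L\le6(0.32-w)(w-0.18)$, which implies (10).

*Part 2: $N=9$.* Since $\frac1{10}+\frac17<0.42\cdot0.58$, inequality (6) gives $d<0.42$. Here
$$L=3(d-w)\Bigl(\frac{19}8w+\frac{13}8d-1\Bigr),\tag{11}$$
so $L>0$ forces $w>2/15$.

We estimate the mean of $\omega_x$ more carefully. Let $P$ be the class voting for $\varphi(x)$, let $A$ be the block of $x$, and let $R$ be the rest of $V$. These sets are disjoint, with relative sizes $1-d$, $w$ and $e$. Let $\alpha\le w$ be the largest relative size of the intersection of $A$ with a vote class.

* Pairs with exactly one entry in $P$ contribute $2d(1-d)$.
* The set $P$ lies in the eight other blocks, so pairs inside $P$ contribute at least $2(1-d)^2/8$.
* Pairs inside $A$ contribute at least $w^2+\alpha^2$.
* Pairs between $A$ and $R$ contribute at least $2e(w-\alpha)$.

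Put $\beta=\min\{w,e\}$. Then $\alpha^2+2e(w-\alpha)\ge(\alpha-\beta)^2+2\beta w-\beta^2\ge\beta^2$. By Lemma 3,
$$2d(1-d)+\tfrac14(1-d)^2+w^2+\beta^2<2u=0.6 .$$

Suppose that $d\ge0.37$. The sum of the first two terms is increasing on $[0.37,0.42]$, so it exceeds $0.565$. The sum $w^2+\beta^2$ either equals $2w^2$ or is at least $d^2/2$, so it exceeds $0.035$. This is a contradiction. Hence $d<0.37$, and (11) gives (10).

*Part 3.* Put $\tau=w-1/6>0$. By (10),
$$L\le1.45\,\tau-7\tau^2\le0.75\,\tau+0.0175 .$$
Since $N\ge9$ and $1/6<w<0.37$, the right side of (8) is at least $1.35\,(w-1/9)^2/w$. This function is convex, so it is at least its tangent at $w=1/6$, which is $0.75\,\tau+0.025$. This proves (8). ∎
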